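# Posterior Consistency of Sparse Deep Learning for Time Series: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference with sparse Bayesian neural networks rests on posterior consistency. Zhang, Sun and Liang gave such a theorem for recurrent neural networks (RNNs) with a mixture Gaussian prior, fitted to an autoregressive time series. This paper gives a short, self-contained proof with the same rate and the same exponential bound. We round all weights to one grid and take a fractional moment, which reduces the complexity of the model to a one-dimensional Gaussian sum. The original argument relies on three provisos that its printed statement omits. We make them explicit and show that the statement is false if any one is dropped. Under the broader reading of the assumptions on the data, our proof gives the rate multiplied by $\sqrt{\log n}$, and no smaller power of $\log n$ is possible.

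## 1 Introduction

Deep networks are widely used for forecasting, where the uncertainty of a prediction matters as well as its value. Sparse Bayesian networks allow this uncertainty to be studied by statistical methods. Zhang, Sun and Liang [1] developed such a theory for time series. Their main result, [1, Theorem 3.8], says that the posterior of an RNN contracts around the true conditional law. Their results on structure selection and asymptotic normality build on it.

The proof in [1] has several parts. Recursions over layers and time steps bound the effects of active and inactive weights separately. Sparse architectures are counted to bound a covering number, and a binomial tail inequality controls the remaining networks. These estimates enter a general contraction theorem based on tests, for which the reader is referred to the literature.

The aim of this paper is to replace that argument by a direct calculation with three steps.

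1. On an $\ell_1$-ball, rounding the weights to a grid changes the log-likelihood by $O_P(1)$. Sparsity plays no part in this step.
2. The prior masses $\pi_g$ of the grid cells satisfy $\sum_g\pi_g^\theta=O(1)$ for some $\theta<1$. The prior is a product, so the sum factorizes.
3. The $\theta$-th moment of the likelihood ratio is exponentially small at every grid point far from the truth.

The inequality $(\sum a_g)^\theta\le\sum a_g^\theta$ combines these steps. The proof, in Appendices A and B, uses no tests, no count of architectures, and no quoted contraction or concentration theorem. Appendix C contains the counterexamples and is not needed for the proof.

## 2 Related Works

**Sparse deep learning.** Posterior contraction for sparse networks with independent data was proved in [2, 3]. The argument of [1] adapts [2] using the testing theory for dependent data [4]. We know of no other proof of its theorem. Short arguments exist for Gibbs and fractional posteriors [5, 6], but they do not cover the ordinary posterior studied here.

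**Powers of prior masses.** Summability of powers of prior masses as a substitute for entropy comes from Barron and Cover [7] and Walker [8], with rates in [9]. The closest precedents for our method are T. Zhang [10, Corollary 3.3], for independent data, and Xing [11, Proposition 5], for Markov chains whose transition densities are all comparable to one function. Our contribution is the choice of a single grid on which the RNN likelihood is stable and this sum is bounded.

**Dependent data.** Separating a martingale bound from a lower-tail bound for the inputs is familiar from least squares [12]. In Lemma B.1, the operator argument is a simple case of the spectral method of [13, 14], and the block doubling is a one-sided form of the Cantor blocking of [15]. Adamczak [16, Section 3.3] showed that geometric ergodicity can force a logarithmic loss in Bernstein's inequality. Our counterexamples use rare long excursions in the same spirit.

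## 3 Sparse RNNs for Time Series: Theory

Throughout, $c$ and $C$ are positive constants independent of $n$ that may change from line to line.

**Assumption 3.1.** The process $(y_i,u_i)$ is strictly stationary and $\alpha$-mixing with $\alpha_k\le Ce^{-ck}$, and
$$y_i=\mu^*(y_{i-1:i-l},u_i)+\eta_i .$$
The noise $\eta_i\sim N(0,\sigma^2)$ is independent of $u_i$ and of all earlier variables. The optional exogenous variables satisfy $\mathbb E\|u_i\|_\infty^2=O(n)$.

*Remark 3.2.* Here $\alpha_k$ is the usual coefficient between the past and future $\sigma$-fields. The moment condition is weaker than the bound of one on every input that is implicit in [1, Lemmas A.1 and A.2].

### 3.1 Posterior Consistency

The RNN reads $M\ge2$ consecutive inputs $\mathbf x_{i-M+1},\dots,\mathbf x_i\in\mathbb R^{p_n}$, each consisting of lagged responses and exogenous variables. It has $H_n-1\ge1$ hidden layers, of maximal width $\bar L$. Starting from $z_t^0=\mathbf x_{i-M+t}$ and $z_0^h=0$, it computes
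$$z_t^h=\psi^h(w^hz_t^{h-1}+v^hz_{t-1}^h),\qquad \mu_\beta(X_i)=w^{H_n}z_M^{H_n-1}.$$
The *window* $X_i=(y_{i-1:i-b},u_{i:i-b+1})$ contains these inputs and the arguments of $\mu^*$, and has law $\nu$. The vector $\beta\in\mathbb R^{K_n}$ lists all weights, with biases treated as weights on a constant input $1$. As in [1], the quantities $\mu^*$, $\sigma$, $M$ (there $M_l$) and the number of lags do not vary with $n$.

The prior $\pi$ makes the weights independent, with
$$\beta_j\sim\lambda_nN(0,\sigma_{1,n}^2)+(1-\lambda_n)N(0,\sigma_{0,n}^2).$$
The data are $D_n=\{(X_i,y_i)\}_{i=1}^n$. The likelihood is $\prod_ip_\beta(y_i\mid X_i)$, where $p_\beta(\cdot\mid X)$ is the $N(\mu_\beta(X),\sigma^2)$ density. Let $d$ be the Hellinger distance integrated against $\nu$, and write $d(\beta)=d(p_\beta,p_{\mu^*})$. Then
$$d(\beta)^2=2-2\int a_\beta\,d\nu,\qquad a_\beta=\exp\{-(\mu_\beta-\mu^*)^2/(8\sigma^2)\}.\tag{1}$$

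**Assumption 3.3.** There is a network $\beta^*$ with $r_n\ge1$ nonzero weights and $s_n$ active inputs such that, for constants $C_0,C_1>0$ and $0<\epsilon<1$:

- $n\zeta_n^2:=r_nH_n\log n+r_n\log\bar L+s_n\log p_n\le C_0n^{1-\epsilon}$;
- $\|\beta^*\|_\infty\le E_n=n^{C_1}$;
- $\|\mu_{\beta^*}-\mu^*\|_{L^2(\nu)}\le\varpi_n\to0$.

**Assumption 3.4.** The activations are $1$-Lipschitz with $|\psi^h(0)|\le C$. In addition, $\psi^1$ is bounded.

A Markov chain is *Doeblin* if, for constants $k$ and $c$, all its $k$-step transition laws dominate $c$ times one probability measure. We call the exogenous variables *regular* if they are absent, or if the law of $u_{i+1}$ given $(y_j,u_j)_{j\le i}$ depends only on $u_i$ and defines a Doeblin chain. This includes i.i.d. exogenous variables.

The windows have a *spectral gap* if $(X_i)$ is Markov and, for constants $k$ and $\rho<1$, its $k$-step operator $T$ satisfies $\operatorname{Var}_\nu(Tf)\le\rho\operatorname{Var}_\nu(f)$ on $L^2(\nu)$.

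**Theorem 3.5.** *Let Assumptions 3.1, 3.3 and 3.4 hold, and put $\epsilon_n^2=\varpi_n^2+\zeta_n^2$, so that $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$. Write*
$$N=n^{2MH_n}\bar Lp_n,\qquad W=\max\{n^{3/2}\sigma_{1,n},\,nE_n\}/H_n .$$
*Suppose that, for some constants $\tau>0$ and $C_2$,*
$$\lambda_n=O\Big(\frac1{M^{H_n}K_nN^\tau}\Big),\quad \frac{E_n}{\sqrt{H_n\log n+\log\bar L}}\le\sigma_{1,n}\le n^{C_2},\quad \sigma_{0,n}\le\frac1{M^{H_n}\sqrt n\,K_nW^{2MH_n}},\tag{2}$$
*and that*
$$r_n\log(1/\lambda_n)=O(n\epsilon_n^2).\tag{3}$$

*(i) If $|\mu_{\beta^*}-\mu^*|\le\varpi_n$ pointwise and the exogenous variables are regular, then for every sufficiently large constant $C$,*
$$\pi\big(d(p_\beta,p_{\mu^*})\ge C\epsilon_n\mid D_n\big)=O_P(e^{-n\epsilon_n^2}).\tag{4}$$

*(ii) In general, let $\kappa_n=1$ if the windows have a spectral gap, and $\kappa_n=\log n$ otherwise. For every $\gamma>0$ there is a constant $C$ such that*
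$$\limsup_{n\to\infty}P\Big\{\pi\big(d(p_\beta,p_{\mu^*})\ge C\sqrt{\kappa_n}\,\epsilon_n\mid D_n\big)>e^{-n\epsilon_n^2}\Big\}\le\gamma .$$

*Remark 3.6.* Conditions (2) and conclusion (4) are those of [1, Theorem 3.8]. The three provisos in part (i) are all present in the original argument.

- The first condition of [1, Theorem B.2] implies $\log(1/\lambda_n)=O(H_n\log n+\log\bar L)$, and hence (3).
- The verification of condition (c) in that theorem uses the approximation bound pointwise. This forces $\mu^*$ to be bounded, whereas part (ii) allows unbounded $\mu^*$.
- The contraction lemma [1, Lemma B.1] is formulated without exogenous variables.

### 3.2 Necessity of the Provisos

**Proposition 3.7.** *Under Assumptions 3.1, 3.3, 3.4 and (2), the bound (4) can fail for every $C$, even if $\epsilon_n$ is replaced by any $\epsilon_n'=O(\epsilon_n)$ with $n\epsilon_n'^2\to\infty$. This can happen in each of the following cases:*

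- *(a) the approximation is pointwise and there are no exogenous variables, but (3) fails;*
- *(b) (3) holds and there are no exogenous variables, but the approximation is only in $L^2$;*
- *(c) (3) holds and the approximation is pointwise, but the exogenous variables are not regular.*

*In the examples for (b) and (c), the factor $\sqrt{\log n}$ in Theorem 3.5(ii) cannot be replaced by $(\log n)^a$ with $a<1/2$.*

## 4 Discussion

Each hypothesis has a separate role in the proof. The narrow spike fits inside one grid cell, the small mixing weight makes $\sum_g\pi_g^\theta$ bounded, and the sparsity of $\beta^*$ gives its cell enough prior mass. Dependence enters only through Lemma B.1. Of the architecture, the proof uses little beyond the depth of the unrolled network and the number of weights.

The results of [1] on structure selection and asymptotic normality require further assumptions and are not treated here. Where they invoke (4), the provisos of Theorem 3.5 should be taken into account.

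# Appendix

## A Mathematical Facts of Rounded RNNs

We take $n$ large and drop most subscripts $n$. Put
$$\delta=\frac1{KW^{2MH}},\qquad B=\{\beta:\|\beta\|_1\le W\}.$$
Since $K\le N^2$ and $n/H\le W\le n^C$, conditions (2) and (3) give
$$K\lambda=O(N^{-\tau}),\qquad \sigma_0\le\delta/\sqrt n,\qquad K\sigma_1/\delta\le N^C,\qquad r\log N=O(n\epsilon_n^2).\tag{5}$$
In particular, $K=e^{o(n)}$. Assumption 3.3 and (2) also give $rH=o(n)$ and $\sigma_1\ge n^{-1/2}$.

Let $[\beta]$ be obtained by rounding each weight toward zero to a multiple of $\delta$. Rounding maps $B$ into itself, and $\|\beta-[\beta]\|_1\le K\delta$. The *cell* of a grid point $g$ is $\{\beta:[\beta]=g\}$, and $\pi_g$ is its prior mass. Write
$$\Lambda(\beta)=\prod_{i=1}^n\frac{p_\beta(y_i\mid X_i)}{p_{\mu^*}(y_i\mid X_i)} .$$

**Lemma A.1.** *There is a random variable $R=O_P(1)$ such that, for all $\beta\in B$,*
$$|\log\Lambda(\beta)-\log\Lambda([\beta])|\le R,\qquad d(p_\beta,p_{[\beta]})\le Cn^{-3/2}.$$

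*Proof.* Put $m_i=1+\max_h|\psi^h(0)|+|y_i|+\|X_i\|_\infty$. Every network is a bounded function because $\psi^1$ is bounded. Thus $\mu^*\in L^2(\nu)$, and $\mathbb Em_i^2=O(n)$.

Unroll the RNN. Give depth $0$ to the inputs and constants, and depth $t+h-1$ to the neurons of layer $h$ at step $t$. The output has depth $J=M+H-1$. Each node of positive depth computes $\psi(\langle a,z\rangle)$, where $\psi$ is an activation or the identity, $a$ is a subvector of the weights, and $z$ lists nodes of smaller depth.

Under $\beta$ and $[\beta]$, a node of depth at most $k$ takes values bounded by $(2W)^km_i$, and the two values differ by at most $(2W)^km_iK\delta$. Indeed, by induction these quantities are at most
$$m_i+W(2W)^{k-1}m_i\qquad\text{and}\qquad(1+W)(2W)^{k-1}m_iK\delta,$$
respectively. Since $M\ge2$ and $2\le H\le n/4$,
$$(2W)^{2J}K\delta=4^JW^{-2(M-1)(H-1)}\le4^M(2H/n)^{2(H-1)}\le Cn^{-2}.\tag{6}$$

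For $\mu=\mu_\beta(X_i)$ and $\mu'=\mu_{[\beta]}(X_i)$, the $i$-th log-likelihood terms therefore differ by
$$|\mu-\mu'|\,|2y_i-\mu-\mu'|/(2\sigma^2)\le Cm_i^2/n^2 .$$
Take $R=Cn^{-2}\sum_im_i^2$, which has bounded mean. Finally, $d(p_\beta,p_{[\beta]})^2\le\mathbb E(\mu-\mu')^2/(4\sigma^2)\le Cn^{-3}$. ∎

**Lemma A.2.** *The prior satisfies:*

- *(a) $\sum_g\pi_g^\theta=O(1)$ for some constant $\theta\in[1/4,1)$;*
- *(b) $\pi(\|\beta\|_1>W/2)=O(e^{-n/2})$;*
- *(c) $\pi_{[\beta^*]}\ge e^{-Cn\epsilon_n^2}$.*

*Proof.* Let $q_j$ be the prior probability that one weight is rounded to $j\delta$.

(a) For $j\ne0$, the slab density and the Gaussian tail of the spike give
$$q_j\le\lambda(\delta/\sigma_1)e^{-j^2\delta^2/(2\sigma_1^2)}+e^{-nj^2/2}.$$
Comparing the Gaussian sum with its integral, we obtain
$$K\sum_{j\ne0}q_j^\theta\le C(K\lambda)^\theta(K\sigma_1/\delta)^{1-\theta}+CKe^{-\theta n/2}.$$
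By (5), this tends to zero for a constant $\theta$ close enough to $1$. Hence
$$\sum_g\pi_g^\theta=\Big(\sum_jq_j^\theta\Big)^K\le\exp\Big(K\sum_{j\ne0}q_j^\theta\Big)=O(1).$$

(b) Put $t=\sqrt H/\sigma_1$. Then $K\lambda e^{H/2}\to0$ and $Kt\sigma_0\le\sqrt H\,K\delta\to0$, by (5) and (6). Thus
$$\int e^{t\|\beta\|_1}d\pi\le(1+2\lambda e^{H/2}+Ct\sigma_0)^K=O(1).$$
Since $tW\ge n^{3/2}/\sqrt H\ge n$, Markov's inequality gives the claim.

(c) We have $K(1-q_0)\le K\lambda+2Ke^{-n/2}\to0$, so $q_0^K\to1$. Also $E_n^2/\sigma_1^2\le\log N$, so for $|j\delta|\le E_n$,
$$q_j\ge c\lambda(\delta/\sigma_1)e^{-2E_n^2/\sigma_1^2}\ge\lambda N^{-C}.\tag{7}$$
Therefore $\pi_{[\beta^*]}\ge q_0^K(\lambda N^{-C})^r$. Now apply (3) and (5). ∎

## B Proofs on Posterior Consistency

### B.1 A Bound for Dependent Inputs

**Lemma B.1.** *Let $a$ be measurable with values in $[0,1]$, and put $\omega=1-\int a\,d\nu$. With constants independent of $a$,*
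$$\mathbb E\prod_{i=1}^na(X_i)\le Ce^{-cn\omega/\kappa_n}.$$

*Proof.* Suppose first that there is a spectral gap. For $f\in L^2(\nu)$, the variance inequality and Cauchy–Schwarz give
$$\|T(af)\|_2^2\le\rho\|af\|_2^2+(1-\rho)\Big(\int af\,d\nu\Big)^2\le\{1-(1-\rho)\omega\}\|f\|_2^2 .$$
Keep only every $k$-th factor of the product, and apply this bound $\lfloor n/k\rfloor$ times starting from $f=1$.

The remaining case is needed only for part (ii) of the theorem. We may assume $\omega\ge1/n$. The windows are exponentially mixing, and we again write $\alpha_k$ for their coefficients. Put $U(\ell)=\mathbb E\prod_{i=1}^\ell a(X_i)$. Discarding $k$ factors between two blocks gives
$$U(2\ell+k)\le U(\ell)^2+\alpha_k ,$$
as one sees by writing each block product as the integral of the indicators of its level sets.

Let $k_j=\lceil A(2^j\omega+\log n)\rceil$, with the constant $A$ so large that $\alpha_{k_j}\le e^{-2^j\omega}/(6n)$. Set $\ell_0=1$ and $\ell_{j+1}=2\ell_j+k_j$. Since $U(1)\le e^{-\omega}$ and $e^{-\omega}+\omega/6\le e^{-\omega/2}$, induction yields
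$$U(\ell_j)\le e^{-(2^j+1)\omega/2}.$$
As $\ell_j\le C2^j(j+\log n)$, some $j$ satisfies both $\ell_j\le n$ and $2^j\ge cn/\log n$. Then $U(n)\le U(\ell_j)$ gives the claim. ∎

### B.2 Proof of Theorem 3.5

For fixed $\beta$, put
$$\Delta_i=(\mu_\beta-\mu^*)(X_i)/\sigma,\qquad Q_\beta=\sum_{i=1}^n\Delta_i^2,\qquad Z_s=\exp\Big(s\sum_{i=1}^n\Delta_i\eta_i/\sigma-s^2Q_\beta/2\Big).$$
Then $\Lambda(\beta)=Z_1$, and successive conditioning gives $\mathbb EZ_s=1$ for every real $s$.

**One network.** Take $\theta$ from Lemma A.2 and $s=\sqrt\theta$. Then $\Lambda(\beta)^\theta=Z_s^{\,s}\,(e^{-\theta Q_\beta/2})^{1-s}$. Because $\theta\ge1/4$, we have $e^{-\theta Q_\beta/2}\le\prod_ia_\beta(X_i)$. Hölder's inequality, Lemma B.1 and (1) give
$$\mathbb E\Lambda(\beta)^\theta\le\Big(\mathbb E\prod_{i=1}^na_\beta(X_i)\Big)^{1-s}\le Ce^{-cn\,d(\beta)^2/\kappa_n}.\tag{8}$$

**The numerator.** Let $t\ge\epsilon_n$. Since $d\le\sqrt2$, we may assume $t\le\sqrt2$. By Lemma A.1,
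$$\int_{d(\beta)\ge t}\Lambda\,d\pi\le\int_{B^c}\Lambda\,d\pi+e^RS,\qquad S=\sum_{g:\,d(g)\ge t/2}\pi_g\Lambda(g).$$
The first term has mean $\pi(B^c)=O(e^{-n/2})$. For the second, (8) and Lemma A.2(a) give
$$\mathbb ES^\theta\le\sum_{g:\,d(g)\ge t/2}\pi_g^\theta\,\mathbb E\Lambda(g)^\theta\le Ce^{-cnt^2/\kappa_n}.$$
By Markov's inequality, the numerator is $O_P(e^{-cnt^2/\kappa_n})$.

**The denominator.** The cell containing $\beta^*$ lies in $B$, because $rE_n+K\delta\le W$. At $\beta^*$ we have $1/\Lambda(\beta^*)=Z_{-1}e^{Q_{\beta^*}}$, and $Z_{-1}=O_P(1)$. Lemmas A.1 and A.2(c) give
$$\Big(\int\Lambda\,d\pi\Big)^{-1}\le\frac{e^{2R}}{\pi_{[\beta^*]}\Lambda(\beta^*)}\le O_P(1)\exp(Q_{\beta^*}+Cn\epsilon_n^2).\tag{9}$$

**Conclusion.** Multiplying the two bounds, we obtain
$$\pi(d(\beta)\ge t\mid D_n)\le O_P(1)\exp\big(Q_{\beta^*}+Cn\epsilon_n^2-cnt^2/\kappa_n\big).\tag{10}$$
With probability at least $1-\gamma$, Markov's inequality gives $Q_{\beta^*}\le n\epsilon_n^2/(\gamma\sigma^2)$. On this event the exponent is at most $-2n\epsilon_n^2$ if $t$ is a large enough multiple of $\sqrt{\kappa_n}\,\epsilon_n$. This proves (ii).

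In case (i), $Q_{\beta^*}\le n\epsilon_n^2/\sigma^2$ holds surely. So (10) gives (4) once we show that the windows have a spectral gap.

The fixed function $\mu^*$ is uniformly close to a bounded network, so it is bounded. Each new response therefore has conditional density at least $c$ on $[0,1]$. Together with the regularity of the exogenous variables, this makes $(X_i)$ a Doeblin chain. Write $T(x,\cdot)\ge c\nu_0$ for a fixed power $T$ of its kernel and a probability measure $\nu_0$. By Jensen's inequality,
$$\begin{aligned}\operatorname{Var}_\nu f-\operatorname{Var}_\nu Tf&=\iint\big(f(x')-Tf(x)\big)^2\,T(x,dx')\,\nu(dx)\\&\ge c\int\big(\nu_0(f)-Tf\big)^2d\nu\ \ge\ c\operatorname{Var}_\nu Tf .\end{aligned}$$
Thus there is a spectral gap with $\rho=1/(1+c)$. ∎

## C Proof of Proposition 3.7

### C.1 A Mixing Weight That Is Too Small

Start from any instance of Theorem 3.5(i) without exogenous variables in which $\mu^*$ is not almost surely zero. Change the prior to $\lambda=e^{-n^2}$ and $\sigma_0=\delta/(nM^H)$. Then (2) still holds, and $\pi([\beta]\ne0)\le3Ke^{-n^2/2}$.

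Lemma A.1 is unaffected, so $\int\Lambda\,d\pi\ge e^{-R}\pi_0\Lambda(0)=e^{-O_P(n)}$. Since $\mathbb E\int_A\Lambda\,d\pi=\pi(A)$ for every measurable $A$, the posterior concentrates on the cell of $0$. On that cell $d(\beta)$ stays bounded away from zero. This proves (a).

### C.2 Rare Long Excursions

Cases (b) and (c) use one construction. The sample misses some interval of probability about $(\log n)/n$. Visits to that interval start excursions of length about $\log n$, so the sample also misses a set of stationary measure about $(\log n)^2/n$. Four extra weights can alter a network on that set without changing its likelihood.

**The process.** Let $\mathcal N=\{n_1<n_2<\cdots\}$, with $n_1$ large and $\log\log n_{j+1}\ge2^{n_j}$. Write
$$\langle x\rangle=\operatorname{dist}(x,\mathbb Z),\qquad I_n=[n^{-0.9},2n^{-0.9}],\qquad e_n^2=\frac{\log n\,\log\log n}{n},$$
$$f(x)=\sum_{n\in\mathcal N}n^{1.2}x\,\mathbf 1_{I_n}(x),\qquad f_0(x)=\sum_{n\in\mathcal N}e_n\langle2^nx\rangle\mathbf 1_{[0,1]}(x).$$
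Put $F(x)=x/2+f(x)+f_0(x)$, and let $x_{i+1}=F(x_i)+\xi_i$ with i.i.d. $\xi_i\sim N(0,1)$. Note that $0\le f_0\le1$ and $\int f^{5/2}<\infty$.

We use Harris' theorem in the following form [17]. Suppose a Markov kernel $\mathcal P$ satisfies $\mathcal PV\le V/2+C$ for a finite measurable $V\ge0$, and its transition laws dominate a common nonzero measure on each sublevel set of $V$. Then there is an invariant law integrating $V$, and its total variation distance from $\mathcal P^k(x,\cdot)$ is at most $Ce^{-ck}(1+V(x))$.

These hypotheses hold for $V=|F|$, since the transition law is $N(F(x),1)$ and $f$ is integrable. The stationary chain is therefore exponentially $\alpha$-mixing. Its marginal density is at most $1$ and is bounded below on $[0,1]$. Iterating the recursion and applying Minkowski's inequality gives $\mathbb E|x_i|^{5/2}<\infty$.

For (b), take $y_i=x_{i+1}$, so that $\mu^*=F$ and the network input is $y_{i-1}=x_i$. For (c), take $u_i=x_i$ and $y_i=f_0(u_i)+\eta_i$, with independent standard normal noise and network input $(y_{i-1},u_i)$.

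**The network.** Take $M=2$, $H=3$, both widths equal to $n^2$, $E_n=\sigma_1=n^3$ and $\tau=1$. Set $\lambda$ and $\sigma_0$ equal to the expressions bounding them in (2), so that (3) holds. Let $\psi^2$ be the ReLU, and let
$$\psi^1(x)=\max(x,-1)\quad(x\le1),\qquad\psi^1(x)=1-\tfrac12\langle\log_2x\rangle\quad(x\ge1).$$

For $n\in\mathcal N$, delete from $\mu^*$ the terms of $f$ with index above $n$ and the terms of $f_0$ with index at least $n$. Interpolate each remaining jump linearly over a length $n^{-2}$. The result $\varphi$ is piecewise linear with $O(\log\log n)$ pieces. Hence $\varphi(n^2\psi^1(x_i/n^2))$ is a network with $O(\log\log n)$ weights, all bounded by $E_n$. It equals $\varphi(x_i)$ when $|x_i|\le n^2$.

The deleted part of $f_0$ is uniformly $O(e_n)$, and in case (c) there is no other error. In case (b), the deleted part of $f$, the interpolation and the region $|x_i|>n^2$ each contribute squared $L^2$ error $O(1/n)$. Thus Assumption 3.3 holds with $\varpi_n=Ce_n$, and $\epsilon_n\asymp e_n$ on $\mathcal N$. For $n_j<n<n_{j+1}$, keep the network and the error bound of $n_j$. From now on $n\in\mathcal N$.

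**Step 1: no network in $B$ is closer than $ce_n$.** Fix $\beta\in B$ and all coordinates of the window except $x_i$. Then $\mu_\beta$ is $W^3$-Lipschitz in $x_i$. On each dyadic interval of length $2^{-n}$ in $[1/2,1]$,
$$\mu^*-\mu_\beta=\text{constant}+e_n\langle2^nx_i\rangle+o(e_n).$$
Its absolute value is therefore at least $e_n/10$ on half of the interval. When $x_{i-1}\in[-1,0]$, the conditional density of $x_i$ is bounded below on $[1/2,1]$. Hence $d(\beta)\ge ce_n$.

By (9), any set of prior mass $O(e^{-n/2})$ has posterior mass $o_P(1)$. In particular, $\pi(B\mid D_n)\to1$ in probability. So any sequence $\epsilon_n'$ as in the proposition that satisfies (4) has $\epsilon_n'\asymp e_n$.

Now $ne_n^2/\log n\to\infty$, and $(\log n)^ae_n=o(\log n/\sqrt n)$ for $a<1/2$. All remaining claims thus follow if, with probability tending to one,
$$\pi\big(d(\beta)\ge c\log n/\sqrt n\mid D_n\big)\ge n^{-C}.\tag{11}$$

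**Step 2: an unvisited set.** Call step $i$ *quiet* if
$$|x_{i+1}-x_i/2-f(x_i)\mathbf 1_{I_n}(x_i)|\le\log n .$$
The terms of $f$ with smaller index are $o(\log n)$, and those with larger index have support of length $o(n^{-3})$. So a step fails to be quiet with probability at most $n^{-3}$. After a visit $x_s\in I_n$, as long as the steps are quiet and there is no further visit,
$$x_{s+t+1}=2^{-t}f(x_s)+O(\log n).\tag{12}$$

Put $m=\lfloor0.1\log_2n\rfloor$ and $\omega=n^{-0.1}(\log n)/1000$. For $z\in I_n'=[1.2n^{-0.9},1.8n^{-0.9}]$, let $w=2^m/f(z)$ and
$$\phi_z(x)=\psi^2\big(2-2\{1-\psi^1(wx)\}/\omega\big).$$
If $wx\ge1$ and $\langle\log_2(wx)\rangle\le\omega$, then $\phi_z(x)\ge1$. If $\phi_z(x)>0$, then $x\ge n^{0.2}$ and $\langle\log_2(wx)\rangle<2\omega$.

For $0\le t<m$, consider the event that $|\log_2(x_{-t-1}/z)|\le\omega/2$ and that steps $-t-1,\dots,-1$ are quiet. It has probability at least $c(\log n)/n$. On it, (12) gives $|\log_2(wx_0)-(m-t)|\le\omega$. These $m$ events are therefore disjoint, and uniformly in $z$,
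$$P\{\phi_z(x_0)\ge1\}\ge c(\log n)^2/n.\tag{13}$$

The transition densities are at most $1$. Rejection sampling thus couples the chain with i.i.d. uniform variables $U_i$ on $[0,1]$ so that $x_i\in[0,1]$ implies $x_i=U_i$. Pack $I_n'$ with disjoint intervals of length $0.02(\log n)/n$. The expected number containing none of $U_1,\dots,U_n$ is of order $n^{0.08}/\log n$. The events that these intervals are empty are pairwise negatively correlated. By Chebyshev's inequality, one is empty with probability tending to one. Let $z$ be its midpoint.

With probability tending to one, we also have $|x_1|\le\log n$, and steps $1,\dots,n$ are quiet. Suppose then that $\phi_z(x_i)>0$ for some $1\le i\le n$. Since $x_i\ge n^{0.2}$, there is a last visit $x_s\in I_n$ with $1\le s<i$, and (12) gives $\langle\log_2(x_s/z)\rangle<3\omega$. As $|\log_2(x_s/z)|\le0.85$, this forces $|x_s-z|<0.006(\log n)/n$, contrary to the choice of $z$. Hence
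$$\phi_z(x_1)=\dots=\phi_z(x_n)=0.\tag{14}$$

**Step 3: pairing cells.** Let $G$ be the set of grid points $g$ with $\|g\|_1\le W/2$ for which all weights into and out of the first neuron of each hidden layer vanish.

The prior probability that $[\beta]$ has more than $n$ nonzero entries is at most $\{K(1-q_0)\}^n\le e^{-n}$, so its posterior probability is $o_P(1)$. Any $n$ weights touch at most $2n$ of the $n^2$ neurons in a layer, and the posterior is invariant under permutations within each layer. Together with Lemma A.2(b), this gives $\pi([\beta]\in G\mid D_n)\to1$ in probability.

Let $h$ be the weight vector, with four nonzero entries, that computes $\phi_z(x_i)$ on the two unused neurons. For $g\in G$ we have $\mu_{g+h}=\mu_g+\phi_z$. By (14), (13) and (7), respectively,
$$\Lambda(g+h)=\Lambda(g),\qquad d(p_g,p_{g+h})\ge c\log n/\sqrt n,\qquad\pi_{[g+h]}\ge n^{-C}\pi_g .$$

The cells containing $g$ and $g+h$ both lie in $B$. By the triangle inequality and Lemma A.1, one of them lies entirely at distance at least $c\log n/\sqrt n$ from the truth. Each has posterior mass at least $n^{-C}e^{-3R}$ times that of the cell of $g$. Different $g\in G$ give disjoint pairs of cells, so summing over $G$ proves (11). ∎
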